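# Multi-Agent Path Finding With One Large Agent Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent path finding for large agents (LA-MAPF), disks move along the edges of a graph drawn in the plane and must never overlap. Solvability is polynomial when the bodies play no role, but LA-MAPF was recently shown to be NP-hard and then PSPACE-complete. Both proofs use an unbounded number of large agents. We show that one is enough. The problem is PSPACE-complete on grid maps that are trees, with a single large agent whose radius is part of the input, while all other agents have diameter one and behave like classical agents. In the hard instances the large agent can never get more than one step away from a fixed path. The result holds for labeled and anonymous agents, and for sequential and simultaneous moves.

Two algorithms, both for grid maps with sequential moves, show that this lower bound has little room for improvement. If the number of large agents and their radii are bounded by constants, solvability is polynomial. If a single large agent of any radius must stay on a given path and the other agents are anonymous, solvability is in randomized polynomial time.

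## 1 Introduction

Multi-agent path finding (MAPF) asks to bring a group of agents from their start vertices to their goal vertices without conflicts. When agents are points on an undirected graph, the existence of a solution can be decided in polynomial time [7]. Real robots have bodies, so Li et al. [10] introduced MAPF for large agents (LA-MAPF), in which an agent also obstructs vertices and edges near the ones it uses. Agafonov and Yakovlev [1] proved that solvability of LA-MAPF is NP-hard. Zhang, Kamiyama and Yoshiwatari [16] strengthened this to PSPACE-completeness.

In both reductions every gadget has large agents of its own. One might therefore expect a fleet with only a few large members to be easy, for example one bulky vehicle among many small robots. The position of that vehicle takes only logarithmically many bits to describe, and while it stands still the other agents face a classical MAPF instance.

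The following example shows what this argument misses. Put a disk of integer radius $R$ at the origin of the unit grid, among agents of radius $1/2$. It obstructs the vertex $(0,-R)$ but not the vertex $(0,R+1)$. After one step up, the opposite is true. Thus a corridor through the first vertex can be opened by this step only if the second vertex is vacant. We show that the boundary of one disk can operate many such switches independently.

We prove three results.

1. **One large agent is enough** (Theorem 6). LA-MAPF with one large disk, of radius given in the input, is PSPACE-complete on grid maps that are trees. All agents but one start at their goals, and the large agent always stays within one step of a fixed path.
2. **Its radius must grow** (Theorem 7). With a bounded number of large agents of bounded radius, solvability on grid maps is polynomial.
3. **The step off the path matters** (Theorem 10). If the large agent is confined to a given path of a grid map and the other agents are anonymous, solvability is in RP for arbitrary radius.

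The first result also holds for anonymous agents and for simultaneous moves. The other two assume that agents move one at a time, as in [1].

## 2 Related works

Our work draws on hardness results for agents with bodies and on algorithms for agents without them.

**Hardness For Large Agents.** The reduction in [1] is from 3-SAT. That paper asks about membership in NP, planar graphs, grids and simultaneous moves. The PSPACE-completeness proof in [16] covers plane graphs with horizontal and vertical edges, under sequential moves. Both papers give all agents the same radius. PSPACE-completeness is also known when all agents must keep a prescribed graph distance from each other; see [14]. Mixed fleets of small and large agents have been studied experimentally [6], but we know of no earlier hardness result for solvability with a bounded number of large agents.

We reduce from the Nondeterministic Constraint Logic (NCL) of Hearn and Demaine [5]. Our intermediate payment game is a restatement of NCL, similar to its asynchronous version [15]. Using empty vertices as signals follows [5, 16]. Returning agents to their starts by reversing a plan follows [1, 5].

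**Algorithms For Classical Agents.** Solvability is polynomial for labeled agents [7], for colored agents [4], and for one point robot among movable obstacles [12]. Theorem 7 combines [4] with permutation group algorithms [3]. Theorem 10 encodes relations between sets by the nonzero minors of a matrix. This encoding and its product rule come from the theory of bimatroids and linking systems [9, 11, 13], and related randomized encodings are used in kernelization [8]. Our contribution there is a short recursion that captures all back-and-forth motions of the large agent.

*Table 1. Complexity of solvability with sequential moves.*

| Source | Large agents | Setting | Complexity |
|---|---|---|---|
| [7] | none | any undirected graph | P |
| [1] | all | embedded graph | NP-hard |
| [16] | all | plane graph | PSPACE-complete |
| Theorem 6 | one | grid tree, within one step of a path | PSPACE-complete |
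| Theorem 7 | boundedly many, bounded radii | grid map | P |
| Theorem 10 | one | grid map, on a path, others anonymous | RP |

## 3 Problem Statement

A *grid map* is a graph $G=(V,E)$ with finite $V\subset\mathbb Z^2$, in which two vertices are adjacent exactly when their distance is 1. The input lists $V$ explicitly. Each agent is a disk of rational radius centered at a vertex. An agent is *ordinary* if its radius is $1/2$ and *large* if its radius is greater. As in [1, 16], the graph constrains only the centers of the disks.

Two agents *conflict* if the distance between their centers is less than the sum of their radii. A *configuration* places the agents at vertices without conflicts. In a *transition*, one agent moves along an edge without conflict while the others wait. A *plan* is a sequence of transitions. LA-MAPF asks whether some plan leads from a given start configuration to a given goal configuration. In the *anonymous* variant, the ordinary agents may occupy their goal vertices in any order.

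The distance from a lattice point to a unit grid edge is attained at an endpoint. Hence every move of one agent along an edge between two configurations is a transition, and ordinary agents obstruct each other exactly as classical agents do. A large agent of radius $R$ *covers* the points at distance less than $R+1/2$ from its center. Ordinary agents may use exactly the uncovered vertices.

We use two standard facts. First, plans are reversible. Second, inside a connected uncovered subgraph, ordinary agents can turn any set of occupied vertices into any other set of the same size [7].

To treat simultaneous moves, we call a sequence of configurations a *relaxed plan* if each agent moves along at most one edge per step. Nothing is required during a step. Every plan is a relaxed plan, and so is every conflict-free synchronous motion, including motion along closed chains.

## 4 Reduction Of NCL To LA-MAPF

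An NCL instance is a simple planar cubic graph with edge weights. Each vertex is an AND vertex, with weights $1,1,2$, or an OR vertex, with weights $2,2,2$. An orientation is *legal* if every vertex has incoming weight at least 2. Given a legal orientation and an edge $f$, it is PSPACE-complete to decide whether $f$ can be reversed by a sequence of single-edge reversals through legal orientations [5, Theorems 5, 9 and 12 of the arXiv version].

We first restate NCL on a graph with two non-crossing halves. We then place the halves on opposite sides of the large disk.

### 4.1 Payments

A *payment game* is a graph $H$ with a cost $c(v,e)\in\{1,2\}$ for every incidence of a vertex $v$ and an edge $e$. Let $c(v)$ be the sum of the costs at $v$. For a set $P$ of incidences, we say that $v$ *pays for* $e$ if $(v,e)\in P$. The set $P$ is a *state* if every vertex pays at most 2 in total and every edge is paid for by at least one endpoint. A *move* leads from one state to another by adding or deleting one incidence.

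An instance also specifies an initial state $P_0$ and an edge $e^*=zw$, where $w$ has degree one and $c(w,e^*)=1$. It is *winnable* if a state in which $z$ pays for $e^*$ is reachable.

**Lemma 1.** *Deciding whether a payment game is winnable is PSPACE-hard, even under the following conditions.*

*(a) Every vertex $v\ne w$ has degree at most three and $c(v)\in\{3,4\}$.*

*(b) The vertices are divided into upper and lower ones, and every edge has one endpoint of each kind.*

*(c) The edges are numbered $1,\dots,N$, with $N\ge2$. There are no $i<j<i'<j'$ such that $i,i'$ meet at one vertex and $j,j'$ meet at a different vertex of the same kind.*

*Proof.* Take an NCL instance in which $f$ is directed from $u$ to $v$. Let the costs equal the weights at AND vertices, and equal 1 at OR vertices. An orientation is then legal exactly when letting each tail pay for its edge gives a state.

In this game $v$ can come to pay for $f$ exactly when $f$ can be reversed. Indeed, a reversal is simulated by adding the payment of the new tail and deleting that of the old one. Conversely, along a sequence of moves, maintain an orientation in which every tail pays, reversing an edge when its tail stops paying. These orientations are legal. Once $v$ pays for $f$, this edge either is reversed already or can be reversed.

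Now replace every edge by a path with at least one inner vertex. Inner vertices get costs $2,2$, except for one inner vertex $z$ on the path of $f$. This vertex has cost 2 towards $v$, cost 1 towards $u$, and cost 1 on a new pendant edge $e^*=zw$. Direct each path like the edge it replaces. In $P_0$ the tails pay, and $w$ pays for $e^*$. Condition (a) holds.

A reversal of an original edge is simulated by reversing its path edge by edge, starting from the head. After $f$ is reversed, $z$ pays only 1 and can add $e^*$.

Conversely, an inner vertex can pay for at most one edge of its path. So in every state at least one end of each path pays, and every play projects to a play of the original game. If $z$ pays for $e^*$, it cannot pay for its edge towards $v$. Counting edges on the section from $z$ to $v$ shows that $v$ pays. Thus the new game is winnable exactly when $f$ can be reversed.

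It remains to choose the path lengths. Compute a planar straight-line drawing [2] and shear it so that the vertices have distinct $x$-coordinates. Between each two vertices consecutive in $x$, draw two vertical segments that span the drawing. Join consecutive segments alternately above and below the drawing, and extend the two free ends to infinity. This gives a simple curve that crosses every edge at least twice.

Put one inner vertex between each two consecutive crossings on an edge. Place $z$ close to a crossing and draw $e^*$ as a short segment across the curve. Every edge of $H$ now crosses the curve once. The two sides of the curve give (b). Number the edges in the order of their crossings along the curve. A violation of (c) would give two disjoint arcs on the same side of the curve with alternating endpoints, which is impossible. ∎

### 4.2 Track

Fix a game as in Lemma 1 and put

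$$W=40N^2,\qquad L=2000N^3,\qquad R=20N^2L^2,\qquad D=NL+2.$$

The large agent has radius $R$. Its start and goal are the origin. For $1\le j\le N$ define

$$t_j=(jL,\;2N^2-j^2),\qquad h_j=2N^2+j^2.$$

The *route* is a path symmetric about the origin. Its right half follows the $x$-axis from $(0,0)$ to $(D,0)$, with one detour for each $j$. The detour climbs column $jL-1$ to height $2N^2-j^2-1$, takes two steps right, and descends column $jL+1$ to the axis. The point $(jL,0)$ is not a vertex.

The points $\pm t_j$ are called *tips*. Each tip has exactly one neighbor, which lies on the route. The route and the tips form the *track* $Q$.

The gadgets use local coordinates near the boundary of the disk:

$$\langle a,b\rangle_j=(X_j+a,\;Y_j+b),\qquad X_j=40jN^2L,\qquad Y_j=R-40j^2N^2.$$

**Lemma 2.** *Let the large agent be at $p\in Q$. Let $q=\langle a,b\rangle_j$, where $0\le a\le 2W+2$ and $|b|\le h_j+1$.*

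1. *If $b=h_j+1$, then $q$ is uncovered. If $b=-h_j$, then $q$ is covered.*
2. *If $b=h_j$, then $q$ is covered exactly when $p=t_j$.*
3. *If $b=1-h_j$ and $p\neq-t_j$, then $q$ is covered.*
4. *If $b\ge 1-h_j$ and $p=-t_j$, then $q$ is uncovered.*

*Proof.* Put $\sigma=2j/L\le 1/(1000N^2)$ and $\varphi(x,y)=y+\sigma x$. Then

$$\varphi(t_s)=2N^2-s^2+2js=h_j-(s-j)^2.$$

On the detour under $t_s$ we have $\varphi\le\varphi(t_s)-1+\sigma$. All remaining track vertices have $y\le0$ and $x\le D$, so there $\varphi\le 2N^2+2\sigma\le h_j-1+2\sigma$. Since $Q=-Q$, we obtain

$$\varphi(\pm t_j)=\pm h_j,\qquad |\varphi(p)|\le h_j-0.99\quad\text{for all other }p\in Q. \tag{1}$$

Write $p=(x,y)$ and $d=(a-x,\,b-y)$. Since $X_j=\sigma R$ and $Y_j=(1-\sigma^2/2)R$, expanding the square gives

$$\frac{\|q-p\|^2-(R+\frac12)^2}{2R}=b-\varphi(p)-\frac12+\varepsilon, \tag{2}$$

where

$$\varepsilon=\sigma a+\frac{\|d\|^2}{2R}+\frac{R\sigma^4}{8}-\frac{\sigma^2(b-y)}{2}-\frac1{8R}.$$

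We have $a\le82N^2$, $|b-y|\le 6N^2$ and $\|d\|\le2NL$. So the first term is at most $0.082$ and the second is at most $0.1$. Each of the other three is at most $10^{-5}$ in absolute value. Hence $|\varepsilon|<0.2$.

By (2), $q$ is covered if $b-\varphi(p)\le0.3$ and uncovered if $b-\varphi(p)\ge0.7$. All four claims now follow from (1). ∎

Lemma 2 says that the row $b=h_j$ is covered from only one track vertex, and the row $b=1-h_j$ is uncovered only from the opposite one.

### 4.3 Vertex gadgets

Let $v\neq w$ be an upper vertex of $H$. For each edge $j$ at $v$, its gadget has two parts, shown in Figure 1.

- The *shaft* of $(v,j)$ is a U-shaped path. It consists of $\langle0,b\rangle_j$ and $\langle2,b\rangle_j$ for $1-h_j\le b\le h_j$, joined by the *valve* $\langle1,1-h_j\rangle_j$.
- The *pocket* of $(v,j)$ consists of the $c(v,j)W$ vertices $\langle a,h_j\rangle_j$ with $3\le a\le c(v,j)W+2$.

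The shafts are joined by the *hall* of $v$. Let $s(v)$ be the difference between the largest and smallest edge numbers at $v$. For each edge $j$ at $v$, the hall contains the column from $\langle0,h_j+1\rangle_j$ up to height $R+s(v)$. It also contains the horizontal segment joining the tops of these columns.

```
b = h_j + 1    H
b = h_j        S . S P P ... P
               S . S
               :   :
b = 1 - h_j    S V S
          a =  0 1 2 3 4
```

*Figure 1. One incidence: hall (H), shaft (S), valve (V) and pocket (P).*

The gadget of $w$ is built in the same way, except that its pocket is replaced by the single vertex $\langle2,h_j+1\rangle_j$, where $j$ is the number of $e^*$. It holds one ordinary agent, the *courier*, with start $\langle0,h_j+1\rangle_j$ and goal $\langle2,h_j+1\rangle_j$.

For a lower vertex, including $w$ if it is lower, we apply these definitions and reflect the result through the origin.

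For $v\ne w$, we fill the hall with ordinary agents. We put $(c(v)-2)W$ more agents into pockets of incidences at $v$ that are not in $P_0$. They fit because $v$ pays at most 2. The goal of each of these agents is its start.

Lemma 2 and the symmetry $Q=-Q$ give the following properties while the large agent is on the track.

- **(G1)** The halls and the courier's start and goal are never covered.
- **(G2)** The valve of $(v,j)$ is uncovered from exactly one track vertex, which we call its *key*. The key is $-t_j$ for upper $v$ and $t_j$ for lower $v$. From the key, the whole shaft and pocket of $(v,j)$ are uncovered.
- **(G3)** Let edge $j$ join $v$ to $v'\ne w$. The pocket of $(v',j)$ is entirely covered from the key of $(v,j)$, and entirely uncovered from every other track vertex.

For (G1), note that each vertex of an upper hall lies weakly above and to the right of some $\langle0,h_j+1\rangle_j$. That point is never covered, and it lies above and to the right of the whole track.

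### 4.4 Connecting the gadgets

Extend the route along the $x$-axis to $(\pm(R+D+1),0)$. Put an ordinary agent, called a *stopper*, at each end, with goal equal to start. These two vertices are at distance at least $R+1$ from the track.

For each upper vertex $v$, with least edge $j$, add a *stem*: the column from $\langle0,-h_j\rangle_j$ down to the axis. For lower vertices add the reflected column. Stems are not counted as parts of gadgets. Let $G$ be the grid map on all the points listed.

**Lemma 3.** *$G$ is a tree of maximum degree three with $O(N^9)$ vertices.*

*Proof.* The connections described above form a tree of maximum degree three with $O(NR)=O(N^9)$ vertices. We check that there are no other overlaps or adjacencies.

Upper gadgets lie in the quadrant $x,y>0$ and lower gadgets in the opposite one. They and their stems are away from the track because $X_1>D+2$.

In the upper quadrant, the shaft, pocket, hall column and stem with index $j$ lie in columns $X_j,\dots,X_j+2W+2$. These strips are pairwise non-adjacent. Shafts and pockets lie below height $R-2$, and horizontal hall segments have height at least $R$.

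Finally, suppose that the ranges of edge numbers of two upper vertices overlap. By Lemma 1(c), all edges of one of them, say $v'$, lie between two consecutive edges of the other, $v$. Then $s(v')\le s(v)-2$. So the hall of $v'$ lies under the hall of $v$ without touching it. ∎

## 5 Correctness of reduction

We show that a winning play gives a plan, and that even a relaxed plan gives a winning play.

### 5.1 Payment game to LA-MAPF

**Lemma 4.** *If the game is winnable, the labeled LA-MAPF instance has a solution.*

*Proof.* Say that a configuration *represents* a state $P$ if:

- the large agent, the courier and the stoppers are at their starts;
- every gadget holds its original agents;
- all shafts are empty, and all halls except that of $w$ are full;
- the pockets of all incidences in $P$ are empty.

The start configuration represents $P_0$.

Suppose that $v\ne w$ does not pay for its edge $j$. Then the other endpoint pays, so its pocket is empty, or it is $w$ and has no pocket. By (G1) and (G3), the large agent can follow the route and step to the key of $(v,j)$. By (G2), the hall of $v$ and the shaft and pocket of $(v,j)$ now form a connected uncovered subgraph. We can therefore transfer one agent from the hall to the pocket or back, provided the source has an agent and the destination has a vacancy. We leave the shaft empty and return the large agent to the origin.

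Now we simulate a move from $P$ to $P'$. A deletion, or an addition at $w$, requires no action. Suppose that $(v,j)$ is added with $v\ne w$. The pockets at $v$ contain $(c(v)-2)W$ agents in total, and those of incidences outside $P'$ have at least that many vertices. So while the pocket of $(v,j)$ is nonempty, the pocket of some $(v,j')\notin P'$ has a vacancy.

In $P$, the vertex $v$ pays for neither $j$ nor $j'$. We transfer one agent from the hall to the pocket of $(v,j')$, and then one from the pocket of $(v,j)$ to the hall. Repeating this empties the pocket of $(v,j)$ and gives a configuration representing $P'$.

At the end of a winning play, the pocket of $(z,e^*)$ is empty. Move the large agent to the key of $(w,e^*)$, and let $\Pi$ be the plan executed so far. By (G2), the courier can walk through its shaft to its goal. Then execute $\Pi$ backwards. This is possible because the courier's goal is never covered and no other agent enters its gadget. Every other agent returns to its own start. ∎

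### 5.2 LA-MAPF to payment game

**Lemma 5.** *If a relaxed plan solves the anonymous LA-MAPF instance, the game is winnable.*

*Proof.* **The large agent stays on the track.** Otherwise its first position off the track is $(D+1,0)$, up to symmetry. Until and including that time, the vertex $(R/2,0)$ is covered. Since $X_N<R/2$, the axis to the right of this vertex is a dead end, and the right stopper is still in it. But the entire dead end is covered from $(D+1,0)$, a contradiction.

By Lemma 2(1), the stem vertex adjacent to each gadget is always covered. So no agent enters or leaves a gadget.

**Each configuration defines payments.** For $v\ne w$, the *chamber* of $(v,j)$ consists of its pocket and the shaft column adjacent to that pocket. The only neighbor of the chamber is the valve. Let $P(\tau)$ contain $(w,e^*)$ and every incidence $(v,j)$ with $v\neq w$ whose chamber has at least $c(v,j)W$ empty vertices at time $\tau$.

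A shaft has $4h_j+1\le13N^2$ vertices. So the gadget of $v\ne w$ has at most $2W+39N^2<3W$ empty vertices, initially and hence at all times. Thus no vertex pays more than 2 in $P(\tau)$. Since $P(0)\supseteq P_0$, the set $P(0)$ is a state reachable from $P_0$ by additions.

**Each step makes at most one move.** Suppose that $P(\tau)$ is a state and that $(v,j)$ belongs to exactly one of $P(\tau)$ and $P(\tau+1)$. The number of agents in its chamber has changed, so its valve is occupied at one of the two times. By (G2), the large agent is then at the key of $(v,j)$.

At the other time, the large agent is at the same tip or at its neighbor on the route. So all other valves are covered at both times, and no other incidence changes.

Let $v'$ be the other endpoint of $j$. If $v'=w$, it pays for $j$ by definition. Otherwise, by (G3), the pocket of $(v',j)$ is empty at one of the two times. So $v'$ pays for $j$ at that time, and therefore at both. Thus $P(\tau+1)$ is a state, obtained by one move.

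**The play is winning.** Only the courier can reach the courier's goal, and on the way it must occupy the valve of $(w,e^*)$. By (G2) and (G3), the pocket of $(z,e^*)$ is empty at that time. So $z$ pays for $e^*$ in a reachable state. ∎

## 6 On The Intractability Of LA-MAPF With One Large Agent

**Theorem 6.** *LA-MAPF on grid maps with one large agent, all other agents being ordinary, is PSPACE-complete. This holds for both the labeled and the anonymous variant, even when all of the following are true:*

1. *The map is a tree of maximum degree three.*
2. *The radius of the large agent is an integer smaller than $|V|$.*
3. *All agents except one ordinary agent start at their goals.*
4. *The large agent can only ever reach vertices of one path and leaves adjacent to that path.*

*These instances remain PSPACE-hard under any rule for simultaneous moves that permits all plans and permits only relaxed plans.*

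*Proof.* A configuration takes polynomial space, and a transition can be checked in polynomial time. Guessing a plan step by step and applying Savitch's theorem gives membership in PSPACE, as in [16].

The instance of Section 4 can be built in polynomial time. Property 1 is Lemma 3. Properties 2 and 3 hold by construction, since the axis alone has more than $R$ vertices. Property 4 is the first step in the proof of Lemma 5.

By Lemma 4, a winnable game gives a solution under the strictest rules considered. By Lemma 5, a solution under the most permissive rules gives a winnable game. Lemma 1 completes the proof. ∎

## 7 On The Limits Of The Lower Bound

Without large agents the problem is polynomial [7], so the number of large agents in Theorem 6 is optimal unless P = PSPACE. We now examine the growing radius and the steps off the route. In this section moves are sequential, $n=|V|$, and $k$ is the number of ordinary agents.

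### 7.1 Bounded radius

We use two known polynomial-time algorithms. The first decides whether one arrangement of colored pebbles on a graph can be turned into another by moves to adjacent empty vertices [4]. The second decides membership in a permutation group given by generators [3].

**Theorem 7.** *For fixed $\ell$ and $\rho$, labeled and anonymous LA-MAPF are decidable in polynomial time on grid maps with at most $\ell$ large agents of radius at most $\rho$ and any number of ordinary agents.*

*Proof.* For a conflict-free placement $p$ of the large agents, let $G_p$ be $G$ without the covered vertices. If $p$ and $p'$ differ by one move, let $G_{pp'}=G_p\cap G_{p'}$.

A *class* of such a graph is a nonempty family consisting of all $k$-sets with a prescribed number of elements in each component. We keep only classes that agree with the start configuration on the number of ordinary agents in each component of $G$. Only $O(\ell\rho^2)$ vertices are deleted, and degrees are at most four. So only $O(\ell\rho^2)$ of the prescribed numbers can vary, and there are polynomially many classes.

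Form a multigraph $K$. Its nodes are the pairs consisting of a placement $p$ and a class of $G_p$. Each class $\gamma$ of $G_{pp'}$ gives an edge between the nodes at $p$ and $p'$ whose classes contain it. The sets in one class are mutually reachable by ordinary moves. So the anonymous instance is solvable exactly when its start and goal nodes are connected in $K$. Assume that they are, and consider labels.

Choose a representative set $S_\gamma$ for each edge $\gamma$. For each node $\nu$, choose a representative set $S_\nu$ and number its elements $1,\dots,k$. Move the start and goal configurations to their representatives.

A move of a large agent made at a set $S\in\gamma$ can be replaced as follows: move the ordinary agents from $S$ to $S_\gamma$ inside $G_{pp'}$, move the large agent, and undo the ordinary moves. The effect on the labeled configuration is the same. So we may assume that large agents move only at the sets $S_\gamma$.

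For each edge $\gamma$ from $\nu$ to $\nu'$, fix a plan from $S_\nu$ to $S_{\nu'}$ whose only large move is made at $S_\gamma$. It induces a permutation $\pi_\gamma$ of $\{1,\dots,k\}$. Let $\Gamma_\nu$ be the group of permutations of $S_\nu$ achievable by ordinary moves at $\nu$. The permutations induced by plans between representatives are exactly the products, along walks in $K$, of the $\pi_\gamma^{\pm1}$ and elements of the visited groups $\Gamma_\nu$.

Take a spanning tree of the component of $K$ containing the start. Renumber the sets $S_\nu$ so that $\pi_\gamma$ is the identity on tree edges. The achievable permutations from start to goal then form the group generated by all $\pi_\gamma$ and $\Gamma_\nu$ in this component.

It remains to find generators of $\Gamma_\nu$. We can test whether a partial permutation extends to an element of $\Gamma_\nu$: give the specified agents individual colors, give the others a common color, and apply [4] to each component of $G_p$. For each $i<j$, by fixing images one at a time, we find an element that fixes $1,\dots,i-1$ and maps $i$ to $j$, if one exists. These elements generate $\Gamma_\nu$. One membership test [3] now decides the instance. ∎

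### 7.2 No step off the path

Suppose that there is one large agent, of any radius, which may only move back and forth along a given path $p_0,\dots,p_T$ of $G$. The ordinary agents are anonymous and may use the whole map. We write a configuration as $(i,S)$, where the large agent is at $p_i$ and $S$ is the $k$-set occupied by the others.

For $a\le b$, let $C_{a,b}$ be the set of pairs $(S,S')$ such that $(a,S)$ and $(b,S')$ are configurations joined by a plan that keeps the large agent in $p_a,\dots,p_b$. We compose relations from left to right and put

$$Z_{a,a+1}=C_{a,a}\,C_{a+1,a+1},\qquad Z_{a,b}=C_{a,b-1}\,C_{a+1,b-1}^{-1}\,C_{a+1,b}\quad(b\ge a+2).$$

**Lemma 8.** *For $a<b$ and $Z=Z_{a,b}$, we have $C_{a,b}=Z\,(Z^{-1}Z)^{2^n}$.*

*Proof.* Plans can be reversed and concatenated, so the right side is contained in the left.

Conversely, take a plan witnessing a pair in $C_{a,b}$. Cut it at the first visit to $p_b$, then at the next visit to $p_a$, then at the next visit to $p_b$, and so on. Attach whatever follows the last cut to the preceding piece. This gives an odd number of pieces. After every second piece is reversed, each runs from $p_a$ to $p_b$, with all visits to $p_a$ before all visits to $p_b$.

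We claim that the ends of such a piece form a pair in $Z$. If $b=a+1$, the large agent moves exactly once and the claim follows. Otherwise, let $x$ be the configuration just after the last visit to $p_a$, and $y$ the one just before the first visit to $p_b$. Then $x$ occurs no later than $y$, and:

- the part from the beginning to $y$ witnesses a pair in $C_{a,b-1}$;
- the part from $x$ to $y$ witnesses a pair in $C_{a+1,b-1}$;
- the part from $x$ to the end witnesses a pair in $C_{a+1,b}$.

This proves the claim, so the original pair lies in $Z(Z^{-1}Z)^m$ for some $m$. A shortest such chain repeats no set at $p_b$, so we may take $m\le2^n$. Finally, these relations increase with $m$ because $Z\subseteq ZZ^{-1}Z$. ∎

The relations in Lemma 8 may be exponentially large, so we store them implicitly. A $V\times V$ matrix $A$ over a finite field $\mathbb F$ is *sound* for a relation $C$ on $k$-sets if $\det A[S,S']\ne0$ implies $(S,S')\in C$. It *represents* $C$ if the converse also holds. Transposition corresponds to inverting the relation. The next lemma is the randomized form of the known product rule for bimatroids [9, 11, 13].

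**Lemma 9.** *Let $\Delta$ be a diagonal matrix with independent uniform entries $\delta_u\in\mathbb F$. If $A$ and $B$ are sound for $C$ and $C'$, then $A\Delta B$ is sound for $CC'$. If they represent $C$ and $C'$, then $A\Delta B$ represents $CC'$ with probability at least $1-n4^n/|\mathbb F|$.*

*Proof.* By the Cauchy–Binet formula,

$$\det(A\Delta B)[S,S']=\sum_{|U|=k}\det A[S,U]\,\det B[U,S']\prod_{u\in U}\delta_u .$$

A nonzero sum has a nonzero term, which gives soundness. Different sets $U$ give different monomials. So if $A$ and $B$ are representations and $(S,S')\in CC'$, the sum is a nonzero polynomial of degree at most $n$. By the Schwartz–Zippel lemma it vanishes with probability at most $n/|\mathbb F|$. There are at most $4^n$ pairs. ∎

**Theorem 10.** *Anonymous LA-MAPF on grid maps, with one large agent of arbitrary radius confined to a given path and any number of ordinary agents, is in RP.*

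*Proof.* Use a field of characteristic two with $2^{O(n)}$ elements and $|\mathbb F|\ge2n^3(n+4)4^n$. Its arithmetic takes polynomial time.

Choose $2n$ distinct field elements $\alpha_u,\beta_u$ for $u\in V$. Let $G_a$ be $G$ without the vertices covered from $p_a$. Define $A_{a,a}[u,v]=1/(\alpha_u-\beta_v)$ if $u$ and $v$ lie in the same component of $G_a$, and $0$ otherwise. Every square submatrix of a Cauchy matrix is nonsingular. So the minor at $(S,S')$ is nonzero exactly when both sets lie in $G_a$ and have equally many elements in each component. Thus $A_{a,a}$ represents $C_{a,a}$.

Compute matrices $A_{a,b}$ for the relations $C_{a,b}$ in order of increasing $b-a$. Use Lemma 8 with repeated squaring, and apply Lemma 9 with fresh randomness for every product. This takes at most $n+4$ products for each pair $a<b$, and at most $n^2(n+4)$ overall. All the matrices are sound. With probability at least $1/2$, all are representations.

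Next we find the range of positions that the large agent can reach from a configuration $(i,S_0)$. Maintain $a\le b$ and $(S,S')\in C_{a,b}$, with both $(a,S)$ and $(b,S')$ reachable from $(i,S_0)$. Start with $a=b=i$ and $S=S'=S_0$. Apply the following rules as long as possible.

- If $b<T$ and the rows $S$ of $A_{a,b+1}$ have rank $k$, replace $S'$ by a column basis of that submatrix and increase $b$.
- If $a>0$ and the columns $S'$ of $A_{a-1,b}$ have rank $k$, replace $S$ by a row basis of that submatrix and decrease $a$.

Soundness preserves the invariant. If all matrices are representations, the final interval $[a,b]$ is the whole reachable range. Indeed, a plan from $(a,S)$ that first leaves it at $p_{b+1}$ would enable the first rule. A plan that first leaves it at $p_{a-1}$, reversed and followed by a plan from $(a,S)$ to $(b,S')$ within the interval, would enable the second.

Run this procedure from the start and from the goal. Accept if both runs give the same interval $[a,b]$ and $\det A_{a,b}[S,S']\ne0$, where $S$ comes from the first run and $S'$ from the second.

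By soundness, acceptance always implies solvability. If the instance is solvable and all matrices are representations, the two intervals agree and $(S,S')\in C_{a,b}$, so we accept. ∎

For anonymous agents, Theorems 6 and 10 give a sharp boundary. Keeping the large agent on a path puts the problem in RP. Allowing it single steps from the path into adjacent leaves makes the problem PSPACE-complete.

## 8 Discussion

Our instances use two radii, whereas [1, 16] use a common radius. Different sizes are needed to single out one large agent. Each ordinary agent in our construction obstructs other ordinary agents only in the classical way, so all the additional difficulty comes from one body.

Lemma 5 uses only conflicts at vertices, while Lemma 4 moves one agent at a time. For this reason the lower bound does not depend on how conflicts during a step are defined. For agents of two sizes, this answers the questions in [1] about grids and simultaneous moves.

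The reduction relies on the curvature of a very large disk, and we have not optimized its radius. It also uses the convention of [1] that a body may extend over points that are not vertices. We make no claim for square agents, or for models in which such points are walls.

## 9 Conclusions And Future Work

One large disk raises the complexity of MAPF solvability from P to PSPACE-complete, even on a grid tree. Unless NP = PSPACE, solvable instances of this kind do not always have plans of polynomial length. Under sequential moves on grid maps, bounding the radius restores a polynomial algorithm. For anonymous agents, confining the disk to a path gives a randomized polynomial algorithm.

Three questions remain open. The first is whether Theorem 10 extends to labeled agents, or can be derandomized. The second is whether the problem with one large agent is fixed-parameter tractable in its radius. The third is whether a single large square is as powerful as a single large disk.
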